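# A Pathwise SDE Approximation of SAM: Rates and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The SDE models of Sharpness-Aware Minimization (SAM) come with weak error bounds of order one in the learning rate $\eta$, for a radius $\rho$ that vanishes with $\eta$. Their proofs need smooth coefficients, which SAM lacks where a mini-batch gradient vanishes. We couple the entire SAM trajectory with its SDE, with root-mean-square uniform error
$$O\big(\eta\log(1/\eta)+\rho\sqrt\eta\,\log^{3/2}(1/\eta)+\rho^2\big).$$
The losses may be nonconvex, the noise may be degenerate, and the gradients may vanish. The first term cannot be improved, and no model that depends continuously on its starting point can remove the last. The rate is therefore optimal up to one logarithm, and up to a constant outside a logarithmic window around $\rho=\sqrt\eta$. If the mini-batch gradients do not vanish along the mean trajectory, an SDE with the exact moments of SAM has pathwise error $O(\eta\log(1/\eta))$ and weak error $O(\eta^2)$, for every $\rho\le1$.

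## 1 Introduction

Fitting a model to $N$ data points leads to the problem
$$\min_{x\in\mathbb R^d}\ f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .\tag{1}$$
Let $\gamma_0,\gamma_1,\dots$ be i.i.d. mini-batches whose losses satisfy $\mathbb Ef_\gamma=f$. With learning rate $\eta$ and radius $\rho$, SAM (Foret et al., 2021) iterates
$$x_{k+1}=x_k-\eta\nabla f_{\gamma_k}\big(x_k+\rho\,u_{\gamma_k}(x_k)\big),\qquad u_\gamma=\frac{\nabla f_\gamma}{|\nabla f_\gamma|}.\tag{2}$$
Where $\nabla f_\gamma=0$, we allow $u_\gamma$ to be any measurably chosen vector of norm at most one. Replacing $u_\gamma$ by $\nabla f_\gamma$ gives USAM (Andriushchenko & Flammarion, 2022).

Monzio Compagnoni et al. (2023) proposed the model
$$dX_t=-\big(\nabla f+\rho A\big)(X_t)\,dt+\sqrt{\eta\,\Sigma^{\rm SAM}(X_t)}\,d\bar W_t ,\tag{3}$$
where $\bar W$ is a Brownian motion and
$$A=\mathbb E[\nabla^2f_\gamma u_\gamma],\qquad \Sigma^{\rm SAM}=\operatorname{Cov}(\nabla f_\gamma)+\rho(\hat\Sigma+\hat\Sigma^\top),\qquad \hat\Sigma=\operatorname{Cov}(\nabla f_\gamma,\nabla^2f_\gamma u_\gamma).$$
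Their Theorem 3.5 states that $|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})|\le C\eta$ for smooth $g$, $k\eta\le T$ and $\rho=O(\sqrt\eta)$. Luo et al. (2024, 2025) later relaxed the relation between $\rho$ and $\eta$.

Three questions remain.

- **Is the noise modeled correctly?** For smooth coefficients, a weak bound of order one holds whatever the diffusion matrix is (Hu et al., 2017). It therefore does not validate the fluctuations.
- **Is the model valid where gradients vanish?** The proof for (3) applies a one-step expansion that requires differentiable coefficients, but $A$ is in general discontinuous on $\{\nabla f_\gamma=0\}$. For least squares with batch size one, this set is a hyperplane, crossed whenever a residual changes sign.
- **Must $\rho$ be small?**

Our contributions are the following.

1. **Pathwise approximation.** Under weaker assumptions than those of Monzio Compagnoni et al., the paths of SAM and of its SDE stay within $O(\eta\log^3(1/\eta)+\rho^2)$ of each other, even through zeros of the gradients (Theorem 3.3). For $\rho=O(\sqrt\eta)$, this is far below the size $\sqrt\eta$ of the fluctuations.
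2. **All times.** For strongly convex $f$ and bounded third derivatives, the rate holds in Wasserstein distance uniformly in time (Corollary 3.4).
3. **All radii.** Away from those zeros, we obtain weak order two and pathwise error $O(\eta\log(1/\eta))$, with no error term in $\rho$ (Theorem 3.5).
4. **Lower bounds.** In general, the terms $\rho^2$ and $\eta\log(1/\eta)$ are both necessary (Section 4).

## 2 Related Work

**SDE Approximations of SAM.** The model (3) was derived in the framework of Li et al. (2017, 2019). Luo et al. (2024) add a third-derivative term and state weak order one for $\rho=O(\eta^{1/3})$. Luo et al. (2025) set up a two-parameter expansion with errors of the form $\eta^\alpha+\rho^{\beta+1}$, and obtain $O(\eta+\rho^2)$ for SAM and several variants. These are the closest earlier results. They concern smooth test functions at a single time, and they rest on expansions of the coefficients of the SDE.

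**Theoretical Understanding of SAM.** Bartlett et al. (2023) and Wen et al. (2023) showed that full-batch SAM oscillates across a valley while moving along it by an amount of order $\eta\rho^2$ per step. We use their mechanism to prove a lower bound for continuous-time models.

**Strong Approximations.** We use the coupling of Komlós et al. (1975) in the multivariate form of Zaitsev (1998). The idea of passing this coupling through a Lipschitz equation is due to Kurtz (1978), who obtained a logarithmic rate like the pathwise one in Theorem 3.5. See also Davie (2014). Recent quantitative Gaussian approximations of stochastic gradient trajectories or their partial sums include Wang et al. (2025), Keslin & Wu (2026) and Li et al. (2026). Their Gaussian limits come from linearizing the mean field, which is not possible for SAM at a zero of $\nabla f_\gamma$.

**Nonsmooth Dynamics.** Cépa (1998) studies SDEs with monotone drift, and our energy estimates are standard in that theory. Duchi & Ruan (2018) and Nguyen & Yin (2021) derive differential inclusions as limits of stochastic algorithms.

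Monotonicity alone gives Hölder-$1/2$ stability with respect to the driving path. At $\rho=\sqrt\eta$, this would yield an error of about $\eta^{3/4}$. Our main new ingredient is Lemma A.4, which bounds the curvature of a convex function along a possibly degenerate diffusion. Its proof uses a continuous-time form of the log-determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

## 3 Formal Statements & Insights: The SDEs

We state the results here and prove them in the Appendix. Fix $T,M>0$. Throughout,
$$\eta\in(0,1],\quad \rho\in[0,1],\quad |x_0|\le M,\quad t_k=k\eta,\quad n=\lfloor T/\eta\rfloor,\quad \ell=\log(e/\eta).$$
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. Constants $C$ may depend on $T$, $M$, the dimension, the losses and the sampling law. They never depend on $\eta$, $\rho$ or $x_0$.

**Definition 3.1 (Pathwise Distance).** For a sequence $(x_k)$ and a process $(X_t)$, let
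$$\mathcal W(x,X)=\inf\Big\|\max_{0\le k\le n}|x_k-X_{t_k}|\Big\|_2 ,$$
where the infimum is over all couplings.

This distance controls the weak error for every functional of the sampled path that is Lipschitz in the maximum norm. Our processes have bounded moments of all orders. By Cauchy–Schwarz, $\mathcal W$ therefore also controls $|\mathbb Eg(x_k)-\mathbb Eg(X_{t_k})|$ whenever the local Lipschitz constant of $g$ grows polynomially.

**Assumption 3.2.** We have $f_\gamma=f-\sum_{j=1}^m\xi^jh_j$, where:

- $f,h_1,\dots,h_m$ are $C^3$ with bounded Hessians;
- $\xi=\xi(\gamma)\in\mathbb R^m$ has mean zero and identity covariance, and $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$.

This covers every finite sum (1) of $C^3$ losses with Lipschitz gradients, with any batch size. To see this, write the centered indicator vector of $\gamma$ as a linear image of a vector with identity covariance. In particular, Assumption 3.2 follows from Assumption A.3 of Monzio Compagnoni et al., which asks for seven derivatives. Additive Gaussian noise corresponds to linear $h_j$.

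By adding independent Gaussian coordinates with $h_j=0$, we may take $m\ge d$. Set $\sigma=(\nabla h_1,\dots,\nabla h_m)$, so that $\nabla f_\gamma=\nabla f-\sigma\xi$ and $\operatorname{Cov}(\nabla f_\gamma)=\sigma\sigma^\top$. No lower bound on $\sigma\sigma^\top$ is assumed.

### 3.1 SAM SDE

Equation (3) is not always defined. For $d=1$ and the two equally likely losses $x^2/2$ and $-3x^2/2$, one finds $\Sigma^{\rm SAM}(x)=4x^2-4\rho|x|$. This is negative for $0<|x|<\rho$. We therefore read the square root in (3) as that of the positive part.

We also give a model that is always well posed. Let $\Phi(x)=\mathbb E|\nabla f_\gamma(x)|$. On each ball, $\Phi+\frac\kappa2|\cdot|^2$ is convex for some $\kappa$ (Lemma A.6). Inside the ball, put $\partial\Phi(x)=\partial(\Phi+\frac\kappa2|\cdot|^2)(x)-\kappa x$. This set does not depend on $\kappa$, and it contains $A(x)$. The model is
$$dX_t=-\big(\nabla f(X_t)+\rho A_t\big)dt+\sqrt\eta\,\sigma(X_t)\,dW_t,\qquad A_t\in\partial\Phi(X_t),\quad X_0=x_0,\tag{4}$$
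where $W$ is an $m$-dimensional Brownian motion.

**Theorem 3.3 (SAM SDE; special case of Theorem A.5).** *Under Assumption 3.2, equation (4) has a unique strong solution, and the SAM iterates satisfy*
$$\mathcal W(x,X)\le C\,\mathcal E(\eta,\rho),\qquad \mathcal E(\eta,\rho):=\eta\ell+\rho\sqrt\eta\,\ell^{3/2}+\rho^2 .\tag{5}$$
*The same bound holds for every weak solution of (3) started at $x_0$.*

Let $\varphi$ be the gradient flow. For $\rho=O(\sqrt\eta)$, the rescaled fluctuations $(x_k-\varphi_{t_k})/\sqrt\eta$ and $(X_{t_k}-\varphi_{t_k})/\sqrt\eta$ thus agree up to $O(\sqrt\eta\,\ell^{3/2})$.

Also, $\mathcal E=o(\rho)$ whenever $\eta\ell\ll\rho\ll1$. So the model is accurate on the scale $\rho$ at which Monzio Compagnoni et al. found saddles to be attracting.

**Corollary 3.4 (Uniformity in Time).** *Suppose in addition that $f$ is strongly convex and that $f,h_1,\dots,h_m$ have bounded third derivatives. There are $\eta_0,\rho_0>0$ such that, for $\eta\le\eta_0$ and $\rho\le\rho_0$, the solution of (4) satisfies*
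$$\sup_{k\ge0}W_2\big(\operatorname{Law}(x_k),\operatorname{Law}(X_{t_k})\big)\le C\,\mathcal E(\eta,\rho),$$
*where $W_2$ is the quadratic Wasserstein distance.*

### 3.2 SAM and USAM SDEs for Every Radius

Write either algorithm as $x_{k+1}=x_k-\eta F_{\gamma_k}(x_k)$. We keep the exact moments $b=-\mathbb EF_\gamma$ and $\Sigma=\operatorname{Cov}(F_\gamma)$, without expanding in $\rho$. With the drift correction of Li et al. (2017), the model is
$$dX_t=\Big(b-\frac\eta2(Db)b\Big)(X_t)\,dt+\sqrt{\eta\,\Sigma(X_t)}\,d\bar W_t .\tag{6}$$

**Theorem 3.5 (Informal Statement of Theorem A.8).** *Let the losses be $C^5$, with finitely many possible batches. For SAM, suppose that the batch gradients stay away from zero along the solution of $\dot\varphi=b(\varphi)$. Then, uniformly in $\rho\in[0,1]$ and for smooth $g$,*
$$\max_{k\le n}|\mathbb Eg(x_k)-\mathbb Eg(X_{t_k})|\le C\eta^2,\qquad \mathcal W(x,X)\le C\eta\ell .$$
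*The first bound also holds for SAM with nondegenerate additive Gaussian noise, with no condition on the trajectory.*

### 3.3 Comparison with Earlier Bounds

| Result | Type of error | Bound | Radius | Where the proof needs smooth coefficients |
|---|---|---|---|---|
| Monzio Compagnoni et al. (2023) | weak | $\eta$ | $O(\eta^{1/2})$ | throughout |
| Luo et al. (2024) | weak | $\eta$ | $O(\eta^{1/3})$ | throughout |
| Luo et al. (2025) | weak | $\eta+\rho^2$ | $<1$ | throughout |
| Theorem 3.5 | weak | $\eta^2$ | $\le1$ | near one curve |
| Theorem 3.5 | pathwise | $\eta\ell$ | $\le1$ | near one curve |
| Theorem 3.3 | pathwise | $\mathcal E(\eta,\rho)$ | $\le1$ | nowhere |

Theorem 3.3 holds for both (3) and (4), so the Hessian-dependent part of the noise is invisible at accuracy $\eta+\rho^2$. Its size is $\rho\sqrt\eta$. The pathwise bound of Theorem 3.5 is finer than this as soon as $\rho\gg\sqrt\eta\,\ell$.

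## 4 Limits of the Approximation – Theory

### 4.1 Behavior Near Critical Points

The term $\rho^2$ in (5) looks like a Taylor remainder, but no further expansion removes it. Superscripts in parentheses denote coordinates.

**Theorem 4.1.** *There is $f\in C_c^\infty(\mathbb R^3)$ with the following property. Let $T=1$, $\eta\le\frac12$, $0<\rho\le\frac15$ and $0<\alpha\le\eta\rho$. Then full-batch SAM satisfies*
$$x_n^{(3)}\le-\rho^2/8\ \text{ if }x_0=(\alpha,0,0),\qquad x_n^{(3)}\ge\rho^2/8\ \text{ if }x_0=(0,\alpha,0),$$
*and neither run meets a critical point. Hence every model $X$ for which $x_0\mapsto\mathbb EX^{(3)}_{t_n}$ is continuous at $0$ satisfies*
$$\sup_{|x_0|\le1}\big|x_n^{(3)}-\mathbb EX^{(3)}_{t_n}\big|\ge\rho^2/8 .$$

The model may depend on $\eta$ and $\rho$ in any way. For such models, $\rho=O(\sqrt\eta)$ is therefore necessary for a weak bound of order one that holds for all smooth losses, locally uniformly in $x_0$.

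The same lower bound applies to the third-order equation of Luo et al. (2024), with $u=0$ at critical points (Remark C.1). A locally uniform bound at $\rho\asymp\eta^{1/3}$ thus needs a hypothesis beyond smoothness of the losses.

### 4.2 Behavior of the Noise

**Proposition 4.2.** *Let $d=1$, $T=1$ and $f_\gamma(x)=\pm x$ with equal probabilities. Then (3), (4) and (6) all reduce to $X=x_0+\sqrt\eta\,W$. There is $c>0$ such that $\mathcal W(x,X)\ge c\,\eta\ell$ for all small $\eta$ and all $\rho$.*

Together, these results show that the worst-case error of (4) is at least of order $\eta\ell+\rho^2$. This matches (5) up to a constant when $\rho\le\sqrt{\eta/\ell}$ or $\rho\ge\sqrt\eta\,\ell^{3/2}$. In between, the gap is at most a factor $C\ell$.

## 5 Discussion

### 5.1 Future Work

We do not know whether the middle term in (5) is necessary. Also, Theorem 4.1 suggests that a model accurate beyond $\rho^2$ should carry the direction of oscillation as an extra state variable.

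### 5.2 Limitations

When the trajectory meets zeros of the batch gradients and $\rho\asymp\sqrt\eta$, our bound is $\eta\ell^{3/2}$. For smooth test functions in that case, we neither prove nor disprove the logarithm-free rate stated by Monzio Compagnoni et al.

Our constants depend on $d$ and on $m$, which may grow with the dataset. We prove existence for (4), but not for (3). We do not treat the variant DNSAM, whose perturbation is unbounded near critical points.

### 5.3 Conclusion

The SAM SDE describes whole trajectories and their fluctuations, including where the normalization is singular. At such points an error of order $\rho^2$ is unavoidable for models continuous in the starting point. Away from them, the radius need not be small.

## Appendix A. Theoretical Framework – SDEs

We use Itô's formula, Gronwall's lemma, the Burkholder–Davis–Gundy (BDG) inequalities, and the following theorem.

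**Theorem A.1 (Zaitsev, 1998).** *Let $\xi_0,\xi_1,\dots$ be i.i.d. in $\mathbb R^m$, with mean zero, identity covariance and $\mathbb Ee^{c|\xi_0|}<\infty$ for some $c>0$. There is $C$, depending only on their law, such that for each $n\ge1$ they can be coupled with i.i.d. standard Gaussian vectors $N_j$ so that*
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{j<k}(\xi_j-N_j)\Big|>C(\log(en)+s)\Big)\le Ce^{-s}\qquad(s\ge0).$$

Both pathwise bounds follow from one comparison theorem, whose setting is as follows. Let $\lambda\in[0,1]$ and $\varepsilon=\sqrt\eta+\lambda$. Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and $K$-Lipschitz. Let $\varphi_t,\dot\varphi_t,c_t\in\mathbb R^d$, $H_t\in\mathbb R^{d\times d}$ and $\sigma_t\in\mathbb R^{d\times m}$ be deterministic, bounded by $K$ and $K$-Lipschitz on $[0,T]$. Put
$$B_t(y)=\dot\varphi_t+\lambda c_t+H_t(y-\varphi_t).$$
Consider two processes started at $\varphi_0$, possibly on different filtered spaces:
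$$x_{k+1}=x_k+\eta\big(B_{t_k}(x_k)-\lambda a_k+r_k+\sigma_{t_{k+1}}\xi_k+s_k\big),\qquad a_k\in\partial\Psi(x_k),\tag{7}$$
$$dX_t=\big(B_t(X_t)-\lambda A_t+R_t\big)dt+\sqrt\eta\,(\sigma_t+S_t)\,dW_t,\qquad A_t\in\partial\Psi(X_t).\tag{8}$$
In (7), the $\xi_k$ are as in Theorem A.1. The variables $x_k,a_k,r_k$ are $\mathcal F_k$-measurable, $\xi_k,s_k$ are $\mathcal F_{k+1}$-measurable, and $\mathbb E[s_k\mid\mathcal F_k]=0$. In (8), all processes are progressively measurable.

**Theorem A.2 (Comparison).** *If $\|r_k\|_2,\|R_t\|_2\le K\varepsilon^2$ and $\|s_k\|_2,\|S_t\|_2\le K\varepsilon$ for all $k$ and $t$, then $\mathcal W(x,X)\le C\,\mathcal E(\eta,\lambda)$. The constant depends only on $K,T,d,m$ and the law of $\xi_0$.*

We may assume $n\ge1$ and replace $T$ by $t_n$. Let $\delta=\eta^2$, and let $\psi$ be the convolution of $\Psi$ with the Gaussian density of covariance $\delta^2I$. It is smooth, convex and $K$-Lipschitz, and $|\psi-\Psi|\le C\delta$. Hence, for $a\in\partial\Psi(x)$,
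$$(a-\nabla\psi(y))\cdot(x-y)\ge\Psi(x)-\Psi(y)+\psi(y)-\psi(x)\ge-C\delta.\tag{9}$$
Define two reference processes, started at $\varphi_0$, by
$$y_{k+1}=y_k+\eta\,(v_k+\sigma_{t_{k+1}}\xi_k),\qquad v_k=B_{t_k}(y_k)-\lambda\nabla\psi(y_k),$$
$$dY_t=\big(B_t(Y_t)-\lambda\nabla\psi(Y_t)\big)dt+\sqrt\eta\,\sigma_t\,dW_t .$$
They are measurable functions of $(\xi_k)$ and of $W$, respectively. Since $|\nabla\psi|\le K$, BDG and Gronwall give
$$\Big\|\max_{k\le n}|y_k-\varphi_{t_k}|\Big\|_4+\Big\|\sup_{t\le T}|Y_t-\varphi_t|\Big\|_4\le C\varepsilon .\tag{10}$$
Write $\sigma_t^j$ for the columns of $\sigma_t$, and set
$$Z_t=Y_t-\varphi_t,\qquad \Lambda=\sqrt{\eta\ell}+\lambda\ell\ \ge\varepsilon,\qquad \Delta(y;w)=\psi(y+w)+\psi(y-w)-2\psi(y).$$

**Lemma A.3.** $\big\|\max_{k\le n}|x_k-y_k|\big\|_2+\big\|\sup_{t\le T}|X_t-Y_t|\big\|_2\le C\varepsilon^2$.

**Lemma A.4 (Curvature Along the Diffusion).**

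1. *Uniformly over all deterministic measurable $p:[0,T]\to\mathbb R^d$,*
$$\eta\int_0^T\mathbb E\operatorname{tr}\big(\sigma_t^\top\nabla^2\psi(p_t+Z_t)\,\sigma_t\big)\,dt\le C\Lambda .$$
2. *For $h>0$ and $j\le m$,* $\ \int_0^T\mathbb E\,\Delta(Y_t;h\sigma_t^j)\,dt\le Ch^2\Lambda/\eta$.
3. *For $h=(m+1)\eta$,* $\ \int_0^T\mathbb E\,\Delta(Y_t;h\dot\varphi_t)\,dt\le C\eta\Lambda$.

*Proof of Lemma A.3.* Let $e_k=x_k-y_k$. Expanding the square and using (9),
$$|e_{k+1}|^2\le(1+C\eta)|e_k|^2+C\eta(\delta+|r_k|^2)+C\eta^2(\lambda^2+|s_k|^2)+2\eta\,e_k\cdot s_k .$$
The last terms are martingale differences. By BDG and Young's inequality,
$$\mathbb E\max_{i\le k}\Big|2\eta\sum_{j<i}e_j\cdot s_j\Big|\le\tfrac12\mathbb E\max_{i\le k}|e_i|^2+C\eta^2\sum_{j<k}\mathbb E|s_j|^2 .$$
Since $\delta+\eta\varepsilon^2\le2\varepsilon^4$, summation gives
$$\mathbb E\max_{i\le k}|e_i|^2\le C\eta\sum_{j<k}\mathbb E|e_j|^2+C\varepsilon^4,$$
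and Gronwall's lemma applies.

For $e_t=X_t-Y_t$, Itô's formula and (9) give
$$d|e_t|^2\le\big(C|e_t|^2+C\delta+|R_t|^2+\eta|S_t|^2\big)dt+2\sqrt\eta\,e_t\cdot S_t\,dW_t .$$
BDG and Gronwall conclude in the same way. ∎

*Proof of Lemma A.4.* **Part 1.** Let $\dot J_t=H_tJ_t$ with $J_0=I$. Both $J_t$ and $J_t^{-1}$ are bounded. Put $\tilde\sigma_t=J_t^{-1}\sigma_t$ and $\tilde Z_t=J_t^{-1}Z_t$. Then $\tilde Z_0=0$ and
$$d\tilde Z_s=\lambda q_s\,ds+\sqrt\eta\,\tilde\sigma_s\,dW_s,\qquad q_s=J_s^{-1}\big(c_s-\nabla\psi(Y_s)\big),\quad|q_s|\le C .$$

Fix $t$ and $j$, and let $v=J_t^{-1}\sigma_t^j$. The function $\chi(z)=\Psi(p_t+J_tz)$ is $C$-Lipschitz, whatever $p_t$ is. Write $G_\Gamma$ for the centered Gaussian density with covariance $\Gamma$. For $s\le t$, define
$$\Gamma_{s,t}=\delta^2J_t^{-1}J_t^{-\top}+\eta\int_s^t\tilde\sigma_r\tilde\sigma_r^\top dr,\qquad U(s,z)=\partial_v^2\big(\chi*G_{\Gamma_{s,t}}\big)(z).$$
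The function $U$ has bounded spatial derivatives and solves $\partial_sU+\frac\eta2\operatorname{tr}(\tilde\sigma_s\tilde\sigma_s^\top\nabla^2U)=0$. Moreover, $(\chi*G_{\Gamma_{t,t}})(z)=\psi(p_t+J_tz)$. Itô's formula therefore gives
$$\mathbb E\,\nabla^2\psi(p_t+Z_t)[\sigma_t^j,\sigma_t^j]=\mathbb EU(t,\tilde Z_t)=U(0,0)+\lambda\int_0^t\mathbb E\big[\nabla U(s,\tilde Z_s)\cdot q_s\big]ds .\tag{11}$$

Direct differentiation shows that $\|\partial_vG_\Gamma\|_{L^1}\le(v^\top\Gamma^{-1}v)^{1/2}$ and $\|\partial_v^2G_\Gamma\|_{L^1}\le2\,v^\top\Gamma^{-1}v$. Placing one derivative on $\chi$ and the others on $G_\Gamma$, we obtain
$$|U(0,0)|\le C\,(v^\top\Gamma_{0,t}^{-1}v)^{1/2},\qquad|\nabla U(s,z)|\le C\,v^\top\Gamma_{s,t}^{-1}v .$$

For a constant $c'>0$, we have $\Gamma_{s,t}\succeq\Gamma'_{s,t}:=c'\delta^2I+\eta\int_s^t\tilde\sigma_r\tilde\sigma_r^\top dr$. Set
$$\omega(s,t)=\eta\operatorname{tr}\big(\tilde\sigma_t^\top(\Gamma'_{s,t})^{-1}\tilde\sigma_t\big)=\partial_t\log\det\Gamma'_{s,t}.$$
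For every $s$, however degenerate $\sigma$ is,
$$\int_s^T\omega(s,t)\,dt\le d\log(1+C\eta/\delta^2)\le C\ell .\tag{12}$$
Multiplying (11) by $\eta$ and summing over $j$ yields
$$\eta\,\mathbb E\operatorname{tr}\big(\sigma_t^\top\nabla^2\psi(p_t+Z_t)\sigma_t\big)\le C\sqrt{\eta\,\omega(0,t)}+C\lambda\int_0^t\omega(s,t)\,ds .$$
Integrate in $t$. By (12), Cauchy–Schwarz bounds the first term by $C\sqrt{\eta\ell}$, and Fubini bounds the second by $C\lambda\ell$.

**Part 2.** We have $\Delta(y;w)=\int_{-1}^1(1-|\theta|)\,\nabla^2\psi(y+\theta w)[w,w]\,d\theta$ and $\nabla^2\psi\succeq0$. For each $\theta$, apply Part 1 with $p_t=\varphi_t+\theta h\sigma_t^j$.

**Part 3.** The integrand is at most $Ch$. We may therefore assume $T\ge3h$ and integrate only over $[h,T-h]$, at a cost $O(\eta^2)$.

Let $Q(s,t)=\mathbb E\psi(\varphi_s+Z_t)$, with $\varphi$ extended by constants outside $[0,T]$. Since $\varphi_{t\pm h}=\varphi_t\pm h\dot\varphi_t+O(h^2)$ on $[h,T-h]$,
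$$\mathbb E\,\Delta(Y_t;h\dot\varphi_t)=Q(t+h,t)+Q(t-h,t)-2Q(t,t)+O(\eta^2).$$
By Itô's formula and (10), the derivative of $Q$ in its second argument satisfies
$$|\partial_2Q(s,t)|\le C\varepsilon+\tfrac\eta2\,\mathbb E\operatorname{tr}\big(\sigma_t^\top\nabla^2\psi(\varphi_s+Z_t)\sigma_t\big).$$
Part 1 with $p_t=\varphi_{t+a}$ gives $\int_0^T|\partial_2Q(t+a,t)|\,dt\le C\Lambda$ for every real $a$. Hence
$$\int_h^{T-h}|Q(t\pm h,t)-Q(t\pm h,t\pm h)|\,dt\le\int_0^h\!\!\int_h^{T-h}|\partial_2Q(t\pm h,t\pm s)|\,dt\,ds\le Ch\Lambda .$$

It remains to integrate the second difference of $t\mapsto Q(t,t)=\mathbb E\psi(Y_t)$. Put $I(t)=\mathbb E\psi(Y_{t+h})-\mathbb E\psi(Y_t)$, so that $|I(t)|\le C(h+\sqrt{\eta h})\le C\eta$. The integral telescopes:
$$\int_h^{T-h}\big(I(t)-I(t-h)\big)dt=\int_{T-2h}^{T-h}I(t)\,dt-\int_0^hI(t)\,dt=O(\eta^2).$$
Since $\eta\le\Lambda$, the claim follows. ∎

*Proof of Theorem A.2.* **Step 1: the coupling.** Apply Theorem A.1, and use Brownian bridges to construct $W$ with $W_{t_{k+1}}-W_{t_k}=\sqrt\eta\,N_k$. For $t\in[0,T]$, write $k=\lfloor t/\eta\rfloor$ and
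$$\zeta_t=\sum_{j<k}\xi_j-\eta^{-1/2}W_t .$$
Let $L=C_1\ell$ and $\Omega_0=\{\sup_t|\zeta_t|\le L\}$. If $C_1$ is large, then $\mathbb P(\Omega_0^c)\le C\eta^4$. This follows from Theorem A.1 and a Gaussian union bound for the oscillations of $W$ on the $n$ grid intervals.

Glue this law of $(\xi,W)$ to the given laws of $(x,\xi)$ and $(W,X)$. Lemmas A.3 and A.4 remain valid, since each of their estimates involves only one of these two given laws. As $\varepsilon^2\le2\mathcal E(\eta,\lambda)$, it suffices to compare $y$ with $Y$. We do so path by path, so no common filtration is needed.

**Step 2: removing the rough part.** Define
$$w_t=\eta\,\sigma_t\zeta_t-(t-t_k)v_k,\qquad e_t=y_k-Y_t-w_t .$$
Then $e_0=0$, and the recursion for $y$ shows that $e$ is continuous at grid times. Since $\int_0^t\sigma_s\,dW_s=\sigma_tW_t-\int_0^t\dot\sigma_sW_s\,ds$, the Brownian terms cancel. So $e$ is absolutely continuous, with
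$$\dot e_t=B_{t_k}(y_k)-B_t(Y_t)-\lambda\big(\nabla\psi(y_k)-\nabla\psi(Y_t)\big)-\eta\,\dot\sigma_t\zeta_t .$$
Here
$$B_{t_k}(y_k)-B_t(Y_t)=H_t(e_t+w_t)+O\big(\eta(1+|y_k|)\big),\qquad |w_t|\le C\eta(1+|y_k|+|\zeta_t|).$$

**Step 3: convexity.** The gradient inequality for $\psi$ gives
$$-\nabla\psi(y_k)\cdot e_t\le\psi(Y_t+w_t)-\psi(y_k),$$
$$\nabla\psi(Y_t)\cdot e_t\le\big[\psi(y_k)-\psi(Y_t)\big]+\big[\psi(Y_t-w_t)-\psi(Y_t)\big].$$
The right-hand sides sum to $\Delta(Y_t;w_t)$. Therefore
$$\frac d{dt}|e_t|^2\le C|e_t|^2+C\eta^2\big(1+|y_k|^2+|\zeta_t|^2\big)+2\lambda\,\Delta(Y_t;w_t).\tag{13}$$

The function $\Delta(y;\cdot)$ is convex, even, nonnegative and $2K$-Lipschitz. In particular, $\Delta(y;\theta w)$ is nondecreasing in $|\theta|$. Write
$$w_t=\sum_{j=1}^m\eta\,\zeta_t^j\sigma_t^j-(t-t_k)\dot\varphi_t-(t-t_k)(v_k-\dot\varphi_t).$$
Apply Jensen's inequality to the first $m+1$ terms and the Lipschitz bound to the last. On $\Omega_0$, this gives
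$$\Delta(Y_t;w_t)\le\sum_{j=1}^m\Delta\big(Y_t;(m+1)\eta L\sigma_t^j\big)+\Delta\big(Y_t;(m+1)\eta\dot\varphi_t\big)+2K\eta\,|v_k-\dot\varphi_t| .$$
The displacements inside $\Delta$ are now deterministic, so Lemma A.4 applies. Also, $\mathbb E|v_k-\dot\varphi_t|\le C\varepsilon$ by (10). Thus
$$\mathbb E\Big[\mathbf 1_{\Omega_0}\int_0^T\Delta(Y_t;w_t)\,dt\Big]\le C\eta\ell^2\Lambda .$$

**Step 4: conclusion.** Gronwall's lemma in (13) gives
$$\mathbb E\Big[\mathbf 1_{\Omega_0}\sup_t|e_t|^2\Big]\le C\big(\eta^2\ell^2+\lambda\eta^{3/2}\ell^{5/2}+\lambda^2\eta\ell^3\big)\le C\big(\eta\ell+\lambda\sqrt\eta\,\ell^{3/2}\big)^2 .$$
On $\Omega_0$, we have $|y_k-Y_{t_k}|\le|e_{t_k}|+C\eta\ell$. The complement contributes at most $C\,\mathbb P(\Omega_0^c)^{1/2}\le C\eta^2$ to $\mathbb E\max_k|y_k-Y_{t_k}|^2$, by (10) and Cauchy–Schwarz. Lemma A.3 completes the proof. ∎

### A.1 Formal Derivation – SAM

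In this subsection, $\varepsilon=\sqrt\eta+\rho$. Call a continuous adapted process $X$ with $X_0=x_0$ *admissible* if
$$dX_t=\big(-\nabla f(X_t)-\rho A'_t+R'_t\big)dt+\sqrt\eta\,\big(\sigma(X_t)+S'_t\big)dW_t,$$
where $A',R',S'$ are progressively measurable and, for a fixed $K_0$,
$$A'_t\in\partial\Phi(X_t),\qquad|R'_t|\le K_0\varepsilon^2(1+|X_t|),\qquad|S'_t|\le K_0\varepsilon(1+|X_t|).$$

**Theorem A.5.** *Under Assumption 3.2, the SAM iterates and every admissible process satisfy $\mathcal W(x,X)\le C\,\mathcal E(\eta,\rho)$, where $C$ also depends on $K_0$.*

**Lemma A.6.** *The function $\Phi$ is globally Lipschitz. For each $M'>0$, there are $\kappa\ge0$ and a convex Lipschitz function $\Psi$ on $\mathbb R^d$ such that $\Psi=\Phi+\frac\kappa2|\cdot|^2$ on $\{|x|\le M'\}$. Moreover, $A(x)\in\partial\Phi(x)$ for all $x$.*

**Lemma A.7.** *Equation (4) has a unique strong solution. After enlarging the probability space, every weak solution of (3) is admissible, with $K_0$ independent of $\eta$ and $\rho$.*

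Theorem 3.3 follows from Theorem A.5 and Lemma A.7.

*Proof of Lemma A.6.* The first claim follows from $|\nabla^2f_\gamma|\le C(1+|\xi|)$. For $|x|,|y|\le M'$, Taylor's formula gives
$$|\nabla f_\gamma(y)|\ge u_\gamma(x)\cdot\nabla f_\gamma(y)\ge|\nabla f_\gamma(x)|+\big(\nabla^2f_\gamma(x)u_\gamma(x)\big)\cdot(y-x)-C_{M'}(1+|\xi|)|y-x|^2 .$$
This holds also when $\nabla f_\gamma(x)=0$. Taking expectations, for some $\kappa$,
$$\Phi(y)\ge\Phi(x)+A(x)\cdot(y-x)-\tfrac\kappa2|y-x|^2 .$$
Thus $\Phi+\frac\kappa2|\cdot|^2$ is convex on the ball, with subgradient $A(x)+\kappa x$. If $K$ is its Lipschitz constant there, take
$$\Psi(x)=\min_{|y|\le M'}\big\{\Phi(y)+\tfrac\kappa2|y|^2+K|x-y|\big\}.\qquad∎$$

*Proof of Lemma A.7.* **Equation (4).** We follow the usual argument for monotone drifts. Inside the ball of Lemma A.6, the drift is $-\nabla f(x)+\rho\kappa x-\rho\,\partial\Psi(x)$. Consider this drift on all of $\mathbb R^d$.

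Replace $\Psi$ by its Gaussian mollification $\psi_\delta$, now for arbitrary $\delta>0$. The resulting SDE has Lipschitz coefficients; call its solution $X^\delta$. As in (9),
$$(\nabla\psi_\delta(x)-\nabla\psi_{\delta'}(y))\cdot(x-y)\ge-C(\delta+\delta').$$
Itô, BDG and Gronwall give $\mathbb E\sup_{t\le T}|X_t^\delta-X_t^{\delta'}|^2\le C(\delta+\delta')$. So $X^\delta$ converges to a process $X$ as $\delta\to0$.

Along a subsequence, the bounded processes $\nabla\psi_\delta(X^\delta)$ converge weakly in $L^2(dt\otimes\mathbb P)$. For rational $z$, pass to the limit in
$$\psi_\delta(z)\ge\psi_\delta(X^\delta_t)+\nabla\psi_\delta(X^\delta_t)\cdot(z-X^\delta_t).$$
This shows that the weak limit lies in $\partial\Psi(X_t)$ almost everywhere. Hence $X$ solves (4) until it leaves the ball.

Monotonicity of $\partial\Psi$ and Gronwall give pathwise uniqueness up to that time. The solutions for different balls are therefore consistent. They do not explode, because $\partial\Phi$ is bounded and $\nabla f,\sigma$ grow linearly.

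**Equation (3).** Its drift has the required form by Lemma A.6. The matrix $P=-\mathbb E[\nabla^2f_\gamma u_\gamma\,\xi^\top]$ is bounded, and $\hat\Sigma=\sigma P^\top$. With $\tau=\sigma+\rho P$,
$$\Sigma^{\rm SAM}=\tau\tau^\top-\rho^2PP^\top .$$
Projection onto the positive semidefinite cone is a contraction, so $|\Sigma^{\rm SAM}_+-\tau\tau^\top|\le C\rho^2$. The matrix square root is Hölder-$1/2$, so
$$\big|(\Sigma^{\rm SAM}_+)^{1/2}-(\tau\tau^\top)^{1/2}\big|\le C\rho .$$
Since $m\ge d$, there is a measurable polar decomposition $\tau=(\tau\tau^\top)^{1/2}\Theta$ with $\Theta\Theta^\top=I_d$. It follows that $|(\Sigma_+^{\rm SAM})^{1/2}\Theta-\sigma|\le C\rho$.

Take an independent $m$-dimensional Brownian motion $W'$, and set
$$dW_t=\Theta(X_t)^\top d\bar W_t+\big(I-\Theta^\top\Theta\big)(X_t)\,dW'_t .\tag{14}$$
By Lévy's characterization, $W$ is a Brownian motion. Also $d\bar W_t=\Theta(X_t)\,dW_t$. So $X$ is admissible, with $R'=0$ and $|S'|\le C\rho$. ∎

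*Proof of Theorem A.5.* Let $\dot\varphi=-\nabla f(\varphi)$ with $\varphi_0=x_0$. Choose $M'$ so that $|\varphi_t|\le M'-1$ for all $t\le T$ and $|x_0|\le M$. Take $\kappa$ and $\Psi$ from Lemma A.6. We verify the hypotheses of Theorem A.2 with
$$\lambda=\rho,\qquad c_t=\kappa\varphi_t,\qquad H_t=-\nabla^2f(\varphi_t),\qquad\sigma_t=\sigma(\varphi_t).$$
These functions, as well as $\varphi$ and $\dot\varphi$, are bounded and Lipschitz.

The SAM step is
$$x_{k+1}=x_k+\eta\big(-\nabla f(x_k)+\sigma(x_k)\xi_k-\rho V_{\gamma_k}(x_k)\big),\qquad V_\gamma(x)=\int_0^1\nabla^2f_\gamma\big(x+\theta\rho u_\gamma(x)\big)u_\gamma(x)\,d\theta .$$
We have $|V_\gamma|\le C(1+|\xi|)$ everywhere. The mean $\bar V=\mathbb EV_\gamma$ satisfies $|\bar V(x)-A(x)|\le C\rho$ for $|x|\le M'$.

Put $z_k=x_k-\varphi_{t_k}$. Since $\nabla f$ and $\sigma$ are Lipschitz and $\partial\Phi$ is bounded, BDG and Gronwall give, for every $q\ge2$,
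$$\Big\|\max_{k\le n}|z_k|\Big\|_q+\Big\|\sup_{t\le T}|X_t-\varphi_t|\Big\|_q\le C_q\,\varepsilon .\tag{15}$$

If $|z_k|<1$, let $a_k=A(x_k)+\kappa x_k$, which lies in $\partial\Psi(x_k)$. Otherwise, let $a_k$ be the element of $\partial\Psi(x_k)$ of least norm. Then (7) holds with
$$r_k=-\big[\nabla f(x_k)-\nabla f(\varphi_{t_k})-\nabla^2f(\varphi_{t_k})z_k\big]-\rho\big[\bar V(x_k)-a_k+\kappa\varphi_{t_k}\big],$$
$$s_k=\big(\sigma(x_k)-\sigma_{t_{k+1}}\big)\xi_k-\rho\big(V_{\gamma_k}(x_k)-\bar V(x_k)\big).$$
If $|z_k|<1$, then $|r_k|\le C|z_k|^2+C\rho(\rho+|z_k|)$. If $|z_k|\ge1$, then $|r_k|\le C(|z_k|+\rho)\le C|z_k|^2$. So (15) gives $\|r_k\|_2\le C\varepsilon^2$.

The $s_k$ are martingale differences, and $\|s_k\|_2\le C(\|z_k\|_2+\eta+\rho)\le C\varepsilon$.

For $X$, let $A_t=A'_t+\kappa X_t$ if $|X_t-\varphi_t|<1$. Otherwise, let $A_t$ be the element of $\partial\Psi(X_t)$ of least norm. The same two cases give (8) with
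$$|R_t|\le|R'_t|+C\big(|X_t-\varphi_t|^2+\rho^2\big),\qquad|S_t|\le|S'_t|+C|X_t-\varphi_t| .$$
By (15), $\|R_t\|_2\le C\varepsilon^2$ and $\|S_t\|_2\le C\varepsilon$. Theorem A.2 now applies. ∎

### A.2 Formal Derivation – Every Radius

Suppose that Assumption 3.2 holds with $f,h_j\in C^5$. Let $F_\gamma,b,\Sigma$ be as in Section 3.2, and let $\varphi$ solve $\dot\varphi=b(\varphi)$, $\varphi_0=x_0$, on $[0,T]$. We consider three cases:

- **(a)** SAM with finitely many possible batches, where $|\nabla f_\gamma(\varphi_t)|\ge c_*>0$ for all $\gamma$ and $t\le T$;
- **(b)** USAM with finitely many possible batches;
- **(c)** SAM, where $\nabla f_\gamma-\nabla f$ is a nondegenerate centered Gaussian vector that does not depend on $x$.

In each case, there is $r>0$ such that $b$ and $\Sigma$ are bounded in $C^4$ on the $2r$-neighborhood of $\varphi([0,T])$, uniformly in $\rho$ and $x_0$. In (a), choose $r$ so that $|\nabla f_\gamma|\ge c_*/2$ on this neighborhood. In (b), take $r=1$. In both cases, each $F_\gamma$ is itself bounded in $C^4$ there.

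In (c), take $r=1$ and let $G$ be the density of the noise. The moments of $F_\gamma(x)$ are
$$\int\big(\nabla f(x+\rho y/|y|)+y-\nabla f(x)\big)^{\otimes i}\,G\big(y-\nabla f(x)\big)\,dy ,$$
and we may differentiate four times in $x$ under the integral.

Let $\mathcal U$ be the $r$-neighborhood of $\varphi([0,T])$. Let $X$ be a weak solution of
$$dX_t=b_*(X_t)\,dt+\sqrt\eta\,\sigma_*(X_t)\,d\bar W_t,\qquad X_0=x_0,$$
where $|b_*(x)|+|\sigma_*(x)|\le K_0(1+|x|)$ and the equation coincides with (6) on $\mathcal U$. Such a process exists: multiply the coefficients of (6) by a cutoff to make them bounded and continuous.

**Theorem A.8.** *In cases (a), (b) and (c), every $g\in C^4$ of polynomial growth satisfies*
$$\max_{k\le n}|\mathbb Eg(x_k)-\mathbb Eg(X_{t_k})|\le C\eta^2 .$$
*In cases (a) and (b), we also have $\mathcal W(x,X)\le C\eta\ell$. The constants may depend on $g$, $c_*$ and $K_0$, but not on $\rho\in[0,1]$.*

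The weak bound is a localized form of the second-order result of Li et al. (2017, 2019). We prove it with the truncated expansion used by Feng et al. (2019).

*Proof of Theorem A.8.* In all cases, $\|F_\gamma(x)\|_q\le C_q(1+|x|)$. For every $x\in\mathbb R^d$,
$$|b(x)-b(\varphi_t)|\le C|x-\varphi_t|,\qquad|b(x)-b(\varphi_t)-Db(\varphi_t)(x-\varphi_t)|\le C|x-\varphi_t|^2 .\tag{16}$$
This follows from smoothness if $|x-\varphi_t|<r$, and from linear growth otherwise. The same bounds hold with $b_*(x)$ in place of $b(x)$, up to an added $C\eta$. BDG and Gronwall then give, for every $q\ge2$,
$$\Big\|\max_{k\le n}|x_k-\varphi_{t_k}|\Big\|_q+\Big\|\sup_{t\le T}|X_t-\varphi_t|\Big\|_q\le C_q\sqrt\eta .\tag{17}$$
In particular, each process leaves $\mathcal U$ with probability $O(\eta^q)$ for every $q$.

**Pathwise bound.** With finitely many batches, write $-F_\gamma(x)=b(x)+\tau(x)\xi'$. Here $\xi'$ is the whitened indicator vector of $\gamma$, padded to dimension at least $d$. Then $\tau\tau^\top=\Sigma$, and $|\tau(x)-\tau(\varphi_t)|\le C|x-\varphi_t|$ as in (16).

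By the construction (14), the diffusion coefficient of $X$ can be taken to equal $\tau$ on $\mathcal U$ and to grow linearly elsewhere. By (16) and (17), the hypotheses of Theorem A.2 hold with
$$\lambda=0,\qquad \Psi=0,\qquad c_t=0,\qquad H_t=Db(\varphi_t),\qquad \sigma_t=\tau(\varphi_t).$$
This gives $\mathcal W(x,X)\le C\eta\ell$.

**Weak bound.** Multiply $b$, $\Sigma$ and $g$ by a smooth cutoff that equals one on $\mathcal U$ and is supported in the $2r$-neighborhood. Keep the same names for the results. By (17), this changes $\mathbb Eg(x_k)$ and $\mathbb Eg(X_{t_k})$ by $O(\eta^2)$.

Fix $k\le n$, and set
$$\mathcal L_0=\partial_t+b\cdot\nabla,\qquad\mathcal L_1=\tfrac12\operatorname{tr}(\Sigma\nabla^2)-\tfrac12\big((Db)b\big)\cdot\nabla .$$
On $[0,t_k]\times\mathbb R^d$, solve by characteristics
$$\mathcal L_0\phi_0=0,\quad \phi_0(t_k,\cdot)=g,\qquad\mathcal L_0\phi_1=-\mathcal L_1\phi_0,\quad \phi_1(t_k,\cdot)=0 .$$
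Then $\phi_0$ is bounded in $C^4$ and $\phi_1$ in $C^2$, jointly in $(t,x)$ and uniformly in $k$. Put $\phi=\phi_0+\eta\phi_1$.

While $X_t\in\mathcal U$, the drift of $\phi(t,X_t)$ is $(\mathcal L_0+\eta\mathcal L_1)\phi=\eta^2\mathcal L_1\phi_1$. Elsewhere it is $O(1+|X_t|)$. By (17),
$$\mathbb Eg(X_{t_k})=\phi(0,x_0)+O(\eta^2).$$

For the algorithm, note that
$$0=\mathcal L_0^2\phi_0=\partial_t^2\phi_0+2b\cdot\nabla\partial_t\phi_0+\nabla^2\phi_0[b,b]+\big((Db)b\big)\cdot\nabla\phi_0 .$$
For $x\in\mathcal U$, Taylor's formula therefore gives
$$\mathbb E\phi_0(t+\eta,x-\eta F_\gamma(x))-\phi_0(t,x)=\eta^2\mathcal L_1\phi_0(t,x)+O(\eta^3),$$
$$\mathbb E\phi_1(t+\eta,x-\eta F_\gamma(x))-\phi_1(t,x)=-\eta\,\mathcal L_1\phi_0(t,x)+O(\eta^2).$$
So the expected one-step change of $\phi$ is $O(\eta^3)$ on $\mathcal U$. Elsewhere it is $O(\eta(1+|x|))$. Summing and using (17), we find $\mathbb Eg(x_k)=\phi(0,x_0)+O(\eta^2)$ as well. ∎

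## Appendix B. Convergence Analysis: Strongly Convex Loss

*Proof of Corollary 3.4.* Let $f$ be $\mu$-strongly convex, and write $\varepsilon=\sqrt\eta+\rho$ and $\mathcal E=\mathcal E(\eta,\rho)$.

**Contraction.** With bounded third derivatives, the constant $\kappa$ in Lemma A.6 does not depend on the ball. For small $\eta$ and $\rho$, two solutions of (4) driven by the same $W$ thus satisfy
$$\frac d{dt}\mathbb E|X_t-X_t'|^2\le(-2\mu+2\rho\kappa+C\eta)\,\mathbb E|X_t-X'_t|^2\le-\mu\,\mathbb E|X_t-X'_t|^2 .$$
So the Markov semigroup $P_t$ of (4) contracts $W_2$ by the factor $e^{-\mu t/2}$.

**Moments.** Let $\bar x_k$ be gradient descent from $x_0$. For small $\eta$, the map $x\mapsto x-\eta\nabla f(x)$ is a $(1-\mu\eta)$-contraction. Hence $|\bar x_k|\le M_1-1$ for all $k$, for a constant $M_1$.

Put $z_k=x_k-\bar x_k$. We use the inequality $|a+w|^4\le|a|^4+4|a|^2a\cdot w+C(|a|^2|w|^2+|w|^4)$ with $w=\eta\sigma(x_k)\xi_k-\eta\rho V_{\gamma_k}(x_k)$ and $a=z_{k+1}-w$. It gives
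$$\mathbb E\big[|z_{k+1}|^4\mid\mathcal F_k\big]\le(1-\mu\eta)|z_k|^4+C\eta\rho|z_k|^3+C\eta^2|z_k|^2(1+|z_k|)^2+C\eta^4(1+|z_k|)^4 .$$
For small $\eta$, Young's inequality bounds the right-hand side by $(1-\mu\eta/2)|z_k|^4+C\eta\varepsilon^4$. Therefore $\sup_k\mathbb E|z_k|^4\le C\varepsilon^4$, and
$$\sup_k\mathbb E\big[(1+|x_k|^2)\mathbf 1_{\{|x_k|>M_1\}}\big]\le C\varepsilon^4\le C\mathcal E^2 .\tag{18}$$

**Restarting.** Let $j\le\lceil1/\eta\rceil$, and start SAM and (4) from the same point $x$. If $|x|\le M_1$, their laws after $j$ steps are within $C\mathcal E$ in $W_2$, by Theorem 3.3 with $T=2$. For any $x$, they are within $C(1+|x|)$, by linear growth.

Let $\nu_k$ be the law of $x_k$. Integrating the squared bounds against $\nu_k$ and using (18), we get $W_2(\nu_{k+j},\nu_kP_{t_j})\le C\mathcal E$. So $D_k=W_2(\nu_k,\operatorname{Law}(X_{t_k}))$ satisfies
$$D_0=0,\qquad D_{k+j}\le C\mathcal E+e^{-\mu t_j/2}D_k .$$
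Iterate with $j=\lceil1/\eta\rceil$, and take one shorter step at the end. This gives $\sup_kD_k\le C\mathcal E$. ∎

## Appendix C. Lower Bounds

*Proof of Theorem 4.1.* Choose $f\in C_c^\infty(\mathbb R^3)$ that equals
$$f(p,q,z)=\tfrac12(1+z)p^2+\tfrac12(1-z)q^2$$
on the unit ball. At a point $(p,0,z)$ with $p\ne0$, write $s=|p|$ and $\beta=1+z$. The normalized gradient is $(\operatorname{sgn}(p)\,\nu_1,0,\nu_3)$, where
$$\nu_1=\frac{\beta}{\sqrt{\beta^2+s^2/4}},\qquad\nu_3=\frac{s/2}{\sqrt{\beta^2+s^2/4}} .$$
Put $a=\beta+\rho\nu_3$. One SAM step leads to $(-\operatorname{sgn}(p)\,s',0,\beta'-1)$, with
$$s'=\eta\rho a\nu_1-(1-\eta a)s,\qquad\beta'=\beta-\tfrac\eta2(s+\rho\nu_1)^2 .$$

Start from $(\alpha,0,0)$. We show by induction that, at each step $k\le n$,
$$0<s\le\eta\rho\beta(1+\eta/4),\qquad1-2k\eta\rho^2\le\beta\le1 .\tag{19}$$
This holds for $k=0$. Suppose it holds for some $k<n$. Then $\beta\ge0.9$ and $s\le\rho$, so the iterate and its perturbation lie in the unit ball. Moreover,
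$$\nu_1\ge1-\frac{s^2}{8\beta^2}\ge1-\eta^2\rho^2,\qquad\nu_3\le\eta\rho,\qquad\beta\le a\le\beta+\eta\rho^2,\qquad\eta a\le1 .$$
It follows that
$$\eta\rho^2/4\le\beta-\beta'\le2\eta\rho^2,\tag{20}$$
which gives the second part of (19) at step $k+1$. Next,
$$s'\ge\eta\rho\beta\big[1-\eta^2\rho^2-(1-\eta/2)(1+\eta/4)\big]\ge\eta\rho\beta\,(\eta/4-\eta^2\rho^2)>0 .$$
Finally, since $3\rho^2\le\beta'/4$,
$$s'\le\eta\rho a\le\eta\rho(\beta'+3\eta\rho^2)\le\eta\rho\beta'(1+\eta/4).$$
This proves (19). In particular, no iterate is a critical point.

Summing (20) and using $n\eta\ge\frac12$ gives $x_n^{(3)}\le-\rho^2/8$. The symmetry $(p,q,z)\mapsto(q,p,-z)$ gives the bound from $(0,\alpha,0)$. Letting $\alpha\to0$ proves the last claim, since no number is at distance less than $\rho^2/8$ from both $(-\infty,-\rho^2/8]$ and $[\rho^2/8,\infty)$. ∎

**Remark C.1.** For this $f$, the constant $\kappa$ is global. The solution of (4) is then Lipschitz in $x_0$, so Theorem 4.1 applies to it.

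Since $f$ is cubic near $0$, the third-order equation of Luo et al. (2024), in which $u$ is not differentiated, reads $\dot X=-\nabla f(X+\rho u(X))$ there. Set $u=0$ at critical points. Near the origin, the first two coordinates of $u$ have the signs of $p$ and $q$. So $|p|$ and $|q|$ are nonincreasing along every solution.

From $(\alpha,0,0)$, the quantity $|p|$ decreases at rate $a(s+\rho\nu_1)\ge\rho/2$ until it vanishes, and the solution then stays at rest. Meanwhile $|\dot z|\le2\rho^2$, so $|X_t^{(3)}|\le4\alpha\rho$. Letting $\alpha\to0$ shows that this model also has worst-case error at least $\rho^2/8$.

*Proof of Proposition 4.2.* We use the classical argument on long increments (Erdős & Rényi, 1970). For every $\rho$, SAM moves by $\pm\eta$ at each step.

Let $j=\lfloor\frac14\log n\rfloor$, and consider $\lfloor n/j\rfloor$ disjoint blocks of $j$ steps. The increments of $X/\eta$ over these blocks are independent $\mathcal N(0,j)$ variables. For large $n$, each exceeds $2j$ with probability at least $e^{-3j}\ge n^{-3/4}$. So, with probability tending to one, at least one of them does.

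Over that block, $x/\eta$ increases by at most $j$. Under any coupling, $|x_k-X_{t_k}|\ge\eta j/2$ therefore holds at one of its two endpoints. Since $j$ is of order $\ell$, the claim follows. ∎
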